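# Client Scheduling Turns Self-Induced Momentum into Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that can reach only $N$ of its $K$ clients per round may fill the gaps with stored gradients. This is known to create a momentum term. We show that the scheduler alone can turn this momentum into acceleration, with no change to the update rule: it suffices to call each randomly drawn client back once, after a fixed delay. For smooth non-convex losses, this lowers the factor that staleness puts on the convergence rate from $K/N$ to $(K/N)^{2/3}+K^{5/6}/N$. A converse over all data-independent schedulers and all constant step sizes shows that this factor is optimal, up to a constant if $N\ge\sqrt K$ and up to $\sqrt{\log K}$ otherwise. For convex losses whose average has condition number $\kappa\le K$, a delay of one round gives the accelerated round complexity $\tilde O(K/N+\sqrt\kappa)$.

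## 1. Introduction

In federated learning (FL), a server trains a model on data that remain with $K$ clients [1]. Bandwidth usually limits each round to $N\ll K$ uploads. A common remedy is to store the last gradient of every client and to step along the average of the stored gradients. This rule underlies the incremental aggregated gradient method [2], the stochastic average gradient (SAG) method [3], and their federated descendants [4, 5]. Yang, Liu, Fu, Quek and Poor [6] observed that under uniform sampling it behaves like the heavy-ball method with coefficient $1-N/K$, much as asynchronous training does [7]. They derived a non-convex rate under a gradient coherence assumption on the trajectory, and concluded that less staleness means faster training.

It has remained unclear whether this momentum can deliver the speed-up for which momentum is normally used. Without assumptions on the trajectory, the non-convex guarantees that we know for this rule deteriorate at least linearly in the staleness [5, 8, 9]. The strongly convex guarantees are at least linear in the condition number $\kappa$ [3, 9], and the heavy-ball method itself does not accelerate on that class [10]. Work on scheduling has compared random, round-robin and channel-aware policies [11], and has sought to keep updates young [12]. It has not identified the best policy for gradient reuse.

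In this paper we answer both questions with one policy, *callback scheduling*, which selects each drawn client a second time $m$ rounds later. In the non-convex setting of [6], without gradient coherence, it has staleness factor
$$\Lambda=(K/N)^{2/3}+K^{5/6}/N$$
(Theorem 1). No policy does essentially better (Theorem 2), while uniform sampling and round robin both have a factor of order at least $K/N$ (Proposition 1). For convex losses, the choice $m=1$ converts the heavy-ball momentum into Nesterov's (Theorem 3).

Callbacks work by giving extra weight to recent gradients. Earlier methods add such weight by changing the update, as in SVAG [13], FedStale [14] and quasi-hyperbolic momentum [15]. Revisiting a sample appears in SARAH [16] and in sticky sampling [17], in both cases with a reweighted estimator. If the update may be changed, Katyusha [18] already has the rate of Theorem 3, and PAGE [19] has the smaller non-convex factor $1+\sqrt K/N$. Our results concern what scheduling alone can do: it matches the former for $\kappa\le K$, and it provably cannot match the latter.

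## 2. System Model

The server minimizes
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),\qquad w\in\mathbb R^d,$$
where $f_k$ is the loss of client $k$. Unequal client weights can be absorbed into the $f_k$. We study the Federated SGD algorithm of [6], with the selection step left open and an initially empty table. To isolate the effect of staleness, clients return exact local gradients. Gradient noise is discussed after Theorem 1.

> **Algorithm 1: Federated SGD with gradient reuse**
>
> **Input:** model $w^0$ and step size $\eta>0$. Set $g_k^{-1}=0$ for all $k$.
>
> For $t=0,1,\dots,T-1$:
> 1. Select a set $S_t$ of at most $N$ clients and send them $w^t$.
> 2. Set $g_k^t=\nabla f_k(w^t)$ for $k\in S_t$, and $g_k^t=g_k^{t-1}$ otherwise.
> 3. Set $g^t=\frac1K\sum_k g_k^t$ and $w^{t+1}=w^t-\eta g^t$.

A *policy* is any probability law for $(S_t)_{t\ge0}$ that does not depend on the losses. It may be deterministic or have arbitrary memory, and it may use ages, channel states, the horizon and the problem constants.

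**Definition 1.** *Callback scheduling with cohort size $n\le N/2$ and delay $m\ge1$ draws independent uniform $n$-subsets $R_t$ of the clients for $t\ge-m$, and selects*
$$S_t=R_t\cup R_{t-m},\qquad t\ge0 .$$
*The clients in $R_{t-m}$ are said to be called back in round $t$.*

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz, and*
$$f(w^0)-\inf f\le\Delta,\qquad V_0:=\frac1K\sum_k\|\nabla f_k(w^0)\|^2\le2L\Delta .$$

For smooth nonnegative losses, both inequalities hold with $\Delta=f(w^0)$. No similarity between clients is assumed.

## 3. Analysis

We first identify the momentum that callbacks induce, and then derive the non-convex rate, its converse, and the convex rate. Throughout,
$$q=n/K,\qquad \beta=1-q,\qquad \Phi=mq,\qquad \nabla^t=\nabla f(w^t).$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

### 3.1. Update Process under Callback Scheduling

Let $\mathcal F_t$ be generated by $\{R_s:s<t\}$, so that $w^t$ and $g^{t-1}$ are $\mathcal F_t$-measurable. For $t<0$, we set $w^t=w^0$ and let all other vector sequences vanish. For a random sequence $X$, write
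$$\|X\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|X^t\|^2 .$$
Delaying a sequence that vanishes at negative times does not increase this norm.

The analysis uses a second table that records callbacks only:
$$y_k^t=\begin{cases}\nabla f_k(w^t),&k\in R_{t-m},\\ y_k^{t-1},&\text{otherwise},\end{cases}\qquad G^t=\frac1K\sum_k y_k^t .$$

**Lemma 1.** *Let $U$ be a union of a fixed number of independent uniform $n$-subsets, and let $\varphi=\mathbb P(k\in U)$. For fixed vectors $c_k$,*
$$\mathbb E\Big\|\sum_{k\in U}c_k-\varphi\sum_k c_k\Big\|^2\le\varphi\sum_k\|c_k\|^2 .$$

*Proof.* The membership indicators have a common variance $v$ and a common covariance $c$. One subset misses two given clients with probability at most $\beta^2$, so $c\le0$. The left side equals $(v-c)\sum_k\|c_k\|^2+c\|\sum_kc_k\|^2$, and $v-c=\mathbb P(1\in U,\,2\notin U)\le\varphi$. ∎

**Lemma 2.** *Let Assumption 1 hold, let $\Phi\le1$, and suppose that*
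$$\eta L\le\lambda\min\{1,\ n/\sqrt K,\ (qm^3)^{-1/2}\},\tag{1}$$
*where $\lambda$ is at most a sufficiently small absolute constant. With $\varphi_t=1-\beta^{\min\{m,t+1\}}$,*
$$g^t=(1-\varphi_t)G^t+\varphi_t\nabla^t+r^t,\tag{2}$$
$$G^t=\beta G^{t-1}+q(\nabla^t+\xi^t+b^t).\tag{3}$$
*Here $\xi^t$ is $\mathcal F_{t-m+1}$-measurable and $\mathbb E[\xi^t\mid\mathcal F_{t-m}]=0$. With $\iota=\sqrt{V_0/n}$ and $Z=\|G\|_T+\sqrt\Phi\,\|\nabla\|_T+\iota$,*
$$\|g\|_T\le2Z,\qquad \frac{\|r\|_T}{\sqrt\Phi}+\sqrt q\,\|\xi\|_T+\|b\|_T\lesssim\lambda Z+\iota .\tag{4}$$
*The hidden constant does not depend on $\lambda$.*

*Proof.* **Step 1: the size of a table update.** Put $u_k^t=\nabla f_k(w^t)-y_k^{t-1}$ and $V^2=\frac1K\sum_k\|u_k\|_T^2$. Let $A_{k,t,j}$ be the event that $k$ is not called back in rounds $t-j+1,\dots,t-1$. Smoothness gives
$$\|u_k^t\|\le \eta L\sum_{j=1}^{t}\|g^{t-j}\|\,\mathbf 1_{A_{k,t,j}}+\|\nabla f_k(w^0)\|\,\mathbf 1_{A_{k,t,t+1}} .$$
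The event $A_{k,t,j}$ requires $k$ to miss $(j-1-m)_+$ cohorts drawn after round $t-j$, and these are independent of $g^{t-j}$. Also $\mathbb P(A_{k,t,t+1})=\beta^t$. Since $\sum_{j\ge1}\beta^{(j-1-m)_+/2}\le m+2/q\le3/q$, Minkowski's inequality and (1) give
$$\frac V{\sqrt K}\le\frac{3\eta L}{q\sqrt K}\|g\|_T+\sqrt{\frac{V_0}{qK}}\le3\lambda\|g\|_T+\iota .\tag{5}$$

**Step 2: clients awaiting a callback.** Let $t'=\max\{0,t-m+1\}$ and $U=R_{t'}\cup\dots\cup R_t$. If $k\notin U$, then its last selection, if any, was a callback, so $g_k^t=y_k^t$. If $k\in U$, then $g_k^t$ was computed in a round of $[t',t]$. Over these rounds, each $\nabla f_k(w^s)$ varies by at most
$$o^t=\eta L\sum_{j=1}^m\|g^{t-j}\| .$$
By (1),
$$\sqrt\Phi\,\|o\|_T\le\lambda\|g\|_T .\tag{6}$$

Set $c_k=0$ if $k$ is called back during $[t',t]$, and $c_k=\nabla f_k(w^{t'})-y_k^{t'-1}$ otherwise. These vectors are $\mathcal F_{t'}$-measurable, whereas $U$ is independent of $\mathcal F_{t'}$. For every $k$,
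$$\|c_k-(\nabla f_k(w^t)-y_k^t)\|\le o^t,\qquad \|c_k\|\le\|u_k^t\|+o^t .$$
For $k\in U$, also $\|g_k^t-y_k^t-c_k\|\le o^t$.

Define $r^t$ by (2). Since $|U|/K\le\Phi$ and $\mathbb P(k\in U)=\varphi_t\le\Phi$, the vector $r^t$ is within $2\Phi o^t$ of $\frac1K(\sum_{k\in U}c_k-\varphi_t\sum_kc_k)$. Lemma 1, (5), (6) and $1/K\le\Phi$ yield
$$\|r\|_T\le2\Phi\|o\|_T+\sqrt{\Phi/K}\,(V+\|o\|_T)\le\sqrt\Phi\,(6\lambda\|g\|_T+\iota).$$
Then (2) gives $\|g\|_T\le Z+6\lambda\|g\|_T$. For $\lambda\le1/12$, this proves the bounds on $g$ and $r$ in (4). It also gives
$$\|g-G\|_T\lesssim\sqrt\Phi\,Z .\tag{7}$$

**Step 3: a callback is almost a fresh sample.** The cohort $R_{t-m}$ has already influenced $w^t$, so it is not an unbiased sample there. We therefore compare the trajectory with a prediction made before the cohort was drawn. For $t-m<s\le t$, let
$$\tilde w^s=w^{t-m}-\eta(s-t+m)g^{t-m-1}.$$
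Then $L\|w^s-\tilde w^s\|\le\delta^t$, where
$$\delta^t=\eta L\sum_{j=1}^m\|g^{t-j}-g^{t-m-1}\| .$$

The vector $u_k^t$ involves at most two iterates: $w^t$ and the iterate at the previous callback of $k$. The time of that callback is $\mathcal F_{t-m}$-measurable. Replacing each iterate $w^s$ with $s>t-m$ by $\tilde w^s$ thus gives an $\mathcal F_{t-m}$-measurable vector $\tilde u_k^t$ with $\|u_k^t-\tilde u_k^t\|\le2\delta^t$. Set
$$\xi^t=\frac1n\sum_{k\in R_{t-m}}\tilde u_k^t-\frac1K\sum_k\tilde u_k^t .$$
This has the stated measurability and conditional mean. In particular, the $\xi^t$ are orthogonal in $L^2$.

We have $G^t-G^{t-1}=\frac1K\sum_{k\in R_{t-m}}u_k^t$ and $\frac1K\sum_ku_k^t=\nabla^t-G^{t-1}$. Hence (3) holds with $\|b^t\|\le4\delta^t$. Lemma 1 and (5) give
$$\sqrt q\,\|\xi\|_T\le\frac{V+2\|\delta\|_T}{\sqrt K}\lesssim\lambda Z+\iota+\|\delta\|_T .$$

It remains to bound $\delta$. Write (3) as
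$$G^t-G^{t-1}=q(X^t+\xi^t),\qquad X^t=\nabla^t-G^{t-1}+b^t,\tag{8}$$
and note that $\sqrt\Phi\,\|X\|_T\lesssim Z+\|\delta\|_T$. Each difference $G^{t-j}-G^{t-m-1}$ is a sum of at most $m$ increments (8). Orthogonality, (7) and (1) give
$$\|\delta\|_T\le\eta Lm\big(2\|g-G\|_T+\Phi\|X\|_T+q\sqrt m\,\|\xi\|_T\big)\lesssim\lambda(Z+\|\delta\|_T).$$
For small $\lambda$, it follows that $\|\delta\|_T\lesssim\lambda Z$. This completes (4). ∎

Equation (3) is the self-induced momentum of [6]. Equation (2) shows what callbacks add: a share $\varphi_t\approx\Phi$ of each step follows the current gradient, which damps the oscillations of the heavy ball. A longer delay increases this share, but the trajectory must remain predictable over the delay. The last term in (1) expresses this limit.

### 3.2. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold and let $2\le N\le K$. Run Algorithm 1 with callback scheduling and*
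$$n=\Big\lfloor \frac N2\Big\rfloor,\qquad m=\Big\lfloor\max\Big\{\Big(\frac Kn\Big)^{1/3},\frac{K^{2/3}}n\Big\}\Big\rfloor,\qquad \eta=\frac\lambda L\min\Big\{1,\frac n{\sqrt K}\Big\},$$
*where $\lambda>0$ is a sufficiently small absolute constant. Then, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\lesssim\Big[\Big(\frac KN\Big)^{2/3}+\frac{K^{5/6}}N\Big]\frac{L\Delta}T .\tag{9}$$

*Proof.* We have $qm^3\le\max\{1,K/n^2\}$, so (1) holds. Also, $\Phi$ lies between $\max\{q^{2/3},K^{-1/3}\}\le1$ and half of that value. Thus Lemma 2 applies.

Summing the descent inequality for $f$ gives
$$\sum_{t<T}\mathbb E\langle\nabla^t,g^t\rangle\le\frac\Delta\eta+\frac{\eta L}2\|g\|_T^2\le\frac\Delta\eta+2\lambda Z^2 .\tag{10}$$
We bound the left side from below. By (2),
$$\langle\nabla^t,g^t\rangle\ge\langle\nabla^t,G^t\rangle+\frac{\varphi_t}2\|\nabla^t\|^2-\frac12\|G^t\|^2+\langle\nabla^t,r^t\rangle .\tag{11}$$
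Taking the inner product of (3) with $G^t$ gives
$$\langle\nabla^t+\xi^t+b^t,G^t\rangle\ge\|G^t\|^2+\frac\beta{2q}\big(\|G^t\|^2-\|G^{t-1}\|^2\big).\tag{12}$$
The last term has a nonnegative sum because $G^{-1}=0$.

Three error terms remain. By (4) and the Cauchy–Schwarz inequality, the sums of $\mathbb E\langle\nabla^t,r^t\rangle$ and $\mathbb E\langle b^t,G^t\rangle$ are $O(\lambda Z^2+\iota Z)$ in absolute value. For the third, $G^{t-m}$ is $\mathcal F_{t-m}$-measurable and hence orthogonal to $\xi^t$. Expand $G^t-G^{t-m}$ by (8) and exchange the sums:
$$\begin{aligned}
\sum_{t<T}\mathbb E\langle\xi^t,G^t\rangle
&=q\|\xi\|_T^2+q\sum_{s<T}\mathbb E\Big\langle X^s,\sum_{s\le t<\min\{s+m,T\}}\xi^t\Big\rangle\\
&\le q\|\xi\|_T^2+\sqrt\Phi\,\|X\|_T\cdot\sqrt q\,\|\xi\|_T\\
&\lesssim\lambda Z^2+\iota Z .
\end{aligned}$$
Combining these estimates with (10)–(12),
$$\|G\|_T^2+\sum_{t<T}\varphi_t\,\mathbb E\|\nabla^t\|^2\lesssim\frac\Delta\eta+\lambda Z^2+\iota Z .$$

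For $t\ge m$, we have $\varphi_t\ge1-e^{-\Phi}\ge\Phi/2$. For $t<m$, we have $\|\nabla^t\|\le\sqrt{2L\Delta}+o^t$. By (6) and $\eta Lm\Phi\le\lambda$, these first rounds contribute $O(\Delta/\eta+\lambda^2Z^2)$ to $\Phi\|\nabla\|_T^2$. Therefore
$$Z^2\lesssim\Delta/\eta+\lambda Z^2+\iota Z .$$
Fix $\lambda$ small enough to absorb the middle term. Since $\iota^2\le2L\Delta\le2\Delta/\eta$, we obtain $Z^2\lesssim\Delta/\eta$, and so $\|\nabla\|_T^2\lesssim\Delta/(\eta\Phi)$. Finally, $\eta L\Phi\gtrsim(n/K)^{2/3}$ if $n\ge\sqrt K$, and $\eta L\Phi\gtrsim n/K^{5/6}$ otherwise. ∎

The proof tolerates gradient noise. Suppose that, given the schedule and the past, the uploads of a round carry independent zero-mean errors of variance at most $\sigma^2$. Include past errors in $\mathcal F_t$, and keep exact gradients in the table $y$. The stored errors then add to $r^t$ a term of mean square at most $\sigma^2/K$. This replaces $\iota$ by $\iota+\sqrt{T\sigma^2/(K\Phi)}$ and adds $O(\sigma^2/(K\Phi^2))$ to (9). We do not claim that this noise term is optimal.

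### 3.3. Limits of Scheduling

We next show that both terms in (9) are forced by the update rule.

**Theorem 2.** *For every $K\ge2$ there is $T_1(K)$ with the following property. For all $L,\Delta>0$, all $1\le N\le K$, all $T\ge T_1(K)$, every policy and every $\eta>0$, some losses satisfying Assumption 1 give*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\gtrsim\Big[\Big(\frac KN\Big)^{2/3}+\frac{K^{5/6}}{N\sqrt{\log K}}\Big]\frac{L\Delta}T .\tag{13}$$
*If the policy reaches all clients within $K^3$ rounds with probability at least $1/2$, then the first term is also a worst-case lower bound on $\min_{t<T}\mathbb E\|\nabla f(w^t)\|^2$, even for identical clients.*

*Proof.* By rescaling, we may take $L=1$ and $w^0=0$, and choose $\Delta$ freely. It suffices to attain each term of (13) on some instance.

Put $p=N/K$ and $T_0=K^3$. Let $\mathcal E$ be the event that every client is selected before round $T_0$. Let $h_{a,b}$ be a ramp on $\mathbb R$ whose derivative equals $-a$ up to $b$, then rises at rate $1/2$ to zero and stays there. For $a,b>0$, we have $h_{a,b}(0)-\inf h_{a,b}=ab+a^2$.

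**Case 1: $\mathbb P(\mathcal E)<1/2$.** Some client is missed in all rounds before $T_0$ with probability at least $1/(2K)$. Give it the loss $(w-1)^2/2$, and give the others zero loss. Then $\Delta=1/(2K)$ is admissible, and $|\nabla^t|=1/K$ until that client is selected. Hence $\|\nabla\|_T^2\ge T_0/(2K^3)=K\Delta$, which implies (13).

From now on, $\mathbb P(\mathcal E)\ge1/2$. In Cases 2–4, all clients have the same loss $f$.

**Case 2: $\eta<p$.** Take $f=h_{1,pT}$. Every iterate up to time $T$ has gradient $-1$, and $\Delta=2pT$ is admissible for $T\ge K$. Thus $|\nabla^t|^2=\Delta/(2pT)$, which dominates both terms.

**Case 3: $\eta>2\pi$.** As long as all observed gradients equal $-1$, the iterates are nondecreasing multiples of $\eta/K$.

If $\eta\ge2\pi K$, choose $P\in[2\pi,4\pi]$ such that $\eta/(KP)$ is an integer, and let $f'(w)=-\cos(2\pi w/P)$. Then $\nabla^t=-1$ for all $t$, and $\Delta=2$ is admissible.

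If $\eta<2\pi K$, first run the algorithm on the loss $-w$. The iterate $w^{T_0}$ has at most $KT_0+1$ possible values. For one of them, say $a$, the event $\mathcal E\cap\{w^{T_0}=a\}$ has probability at least $1/(2KT_0+2)$. Let $f'(w)=-\cos(2\pi(w-a)_+/\eta)$. On that event, $w^t=a+\eta(t-T_0)$ for $t\ge T_0$, so again $\nabla^t=-1$ for all $t$. Here $\Delta=2\pi K(T_0+1)$ is admissible.

In both subcases, $\min_t\mathbb E|\nabla^t|^2/\Delta$ is at least a positive function of $K$. It therefore exceeds $K/T$ once $T_1(K)$ is large enough.

**Case 4: $p\le\eta\le2\pi$.** We build a gentle slope lined with steep sideways bumps, each of which is passed before the table can react to it. As in other non-convex lower bounds [20], each stage uses a new coordinate.

Let $\ell=(\eta/p)^{1/3}\ge1$, $T_2=3T_0+2\ell/\eta$ and $M=\lceil2\eta T/\ell\rceil$. Let $\psi(x)=\cos^2(\pi x/2)$ for $|x|\le1$, and $\psi(x)=0$ otherwise. For $w=(\theta,v_0,\dots,v_M)$, define
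$$f(w)=h_{1,2\eta T}(\theta)+h_{\ell,\ell\eta T_2}(v_0)+\frac{\ell^2}{32}\sum_{i=1}^M\psi\Big(\frac{\theta-\eta T_0}\ell-i\Big)\sin\frac{v_i}\ell .$$
Call bump $i$ *active* when its factor $\psi$ is positive. At most two bumps are active at any point, and each has Hessian norm at most $(\pi^2/2+\pi/2)/32<1/4$. Hence $f$ is $1$-smooth. The initial gap is at most $2\eta T$ plus a quantity bounded in terms of $K$, and $V_0=1+\ell^2$. Since $\eta\ge1/K$, the value $\Delta=3\eta T$ is admissible for $T\ge T_1(K)$.

We claim that on $\mathcal E$, for all $t<T$,
$$|v_i^t|\le\tfrac12\ \text{ for each active }i,\qquad \partial_\theta f(w^t)\in[-\tfrac32,-\tfrac12].\tag{14}$$
For $t\le T_0$, we have $\theta^t\le\eta T_0$ and no bump is active. Now let $t>T_0$, and assume (14) at all earlier times. Then $\theta$ has never decreased and $\theta^t\le3\eta t/2$. Moreover, $\theta$ has advanced by at least $\eta/2$ per round since round $T_0$.

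An active bump has width $2\ell$, so it first became active $J\le4\ell/\eta$ rounds ago. Before then, its coordinate was zero in the model and in the table. Each round changes at most a fraction $p$ of the table, and $|\partial_{v_i}f|\le\ell/32$. Therefore
$$|v_i^t|\le\frac{\eta\ell}{32}\sum_{j=1}^Jpj\le\frac{\eta\ell pJ^2}{32}\le\frac{p\ell^3}{2\eta}=\frac12 .$$
The bumps thus change $\partial_\theta f$ by at most $2\cdot\frac1{32}\cdot\frac\pi2\cdot\frac12<\frac12$. This proves (14).

For $t\le T_2$, we have $|\partial_{v_0}f(w^t)|=\ell$. For $T_2<t<T$, on $\mathcal E$ we have $\theta^t\ge\eta T_0+\ell$, so some bump has $\psi\ge1/2$. By (14), that bump has $|\partial_{v_i}f(w^t)|\ge\ell/128$. Hence
$$\min_{t<T}\mathbb E\|\nabla^t\|^2\gtrsim\ell^2\gtrsim\eta^{-1/3}p^{-2/3}\,\frac\Delta T .\tag{15}$$
Since $\eta\le2\pi$, this gives the first term of (13). Together with Cases 2 and 3, it also proves the last assertion of the theorem.

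For any absolute constant $C_1$, (15) gives the second term when $\eta\le\eta_1:=C_1N(\log K)^{3/2}/\sqrt K$. The second term is also of at most the order of the first when $N>\sqrt K$ or $K$ is bounded. One case remains.

**Case 5: $\eta_1<\eta\le2\pi$, $N\le\sqrt K$, and $K$ is large.** Here heterogeneity makes the iteration unstable. Let $j\in\{1,2\}$ have the parity of $K$. Draw signs $\chi_k\in\{\pm1\}$ uniformly subject to $\sum_k\chi_k=-j$, and set
$$f_k(w)=-w-\chi_kw^2/2 .$$
Then $f(w)=-w+jw^2/(2K)$, and $\Delta=K/2$ is admissible.

Fix a schedule in $\mathcal E$. Let $C_t=S_0\cup\dots\cup S_t$, and let $s_k(t)$ be the last round up to $t$ in which $k$ was selected. Then
$$w^{t+1}=w^t+\frac\eta K\sum_{k\in C_t}\big(1+\chi_kw^{s_k(t)}\big).\tag{16}$$
Thus $w^t$ is a polynomial in $(\chi_k)_{k\in C_t}$ with nonnegative coefficients. Put $\gamma=\sqrt{(\log K)/K}$. Let $x^t$ be the nondecreasing solution of (16) with every $\chi_k$ replaced by $\gamma$. Let $\mathsf P$ be the law of independent signs with mean $\gamma$. Since $\mathbb E_{\mathsf P}\chi_k^a\ge\gamma^a$ for all integers $a\ge0$,
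$$\mathbb E_{\mathsf P}\,w^t\ge x^t .\tag{17}$$

*Growth of $x^t$.* Let $D=\lceil\sqrt{eK/(\eta\gamma N)}\,\rceil$, and let $t_i$ be the first round with $|C_t|\ge2iDN$. The interval $(t_i,t_{i+1}]$ contains at least $D$ rounds and introduces at least $DN$ new clients. These clients have $s_k(t)>t_i$ for all $t\ge t_{i+1}$. It follows that
$$x^{t_{i+2}}\ge\frac{\eta\gamma ND^2}K\,x^{t_i}\ge e\,x^{t_i},\qquad x^{t_1}\ge\frac\eta K\ge K^{-3/2}.$$
Take $I=\lfloor K/(128DN)-1/2\rfloor$ and $t_*=t_{2I+1}<T_0$. We have $K/(DN)\gtrsim\sqrt{\eta\gamma K/N}\ge\sqrt{C_1}\log K$, so $I\ge5\log K$ for large $C_1$. Hence
$$x^{t_*}\ge K^3,\qquad \nu:=|C_{t_*}|\le K/32+N\le K/16 .$$

*Change of measure.* Restrict all laws to the $\nu$ signs in $C_{t_*}$, and let $\Sigma$ be their sum. Let $\mathsf Q$ be their true law and $\mathsf U$ the uniform law. For a sum $B_a$ of $a$ fair signs, Stirling's formula gives
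$$(2a)^{-1/2}e^{-z^2/a}\le\mathbb P(B_a=z)\le a^{-1/2}$$
whenever $|z|<a$ and $z$ has the parity of $a$. Therefore, for large $K$,
$$\frac{\mathsf Q}{\mathsf U}=\frac{\mathbb P(B_{K-\nu}=-j-\Sigma)}{\mathbb P(B_K=-j)}\ge\frac12e^{-3\Sigma^2/K}.$$
We also have
$$\mathbb E_{\mathsf U}e^{6\Sigma^2/K}\le(1-12\nu/K)^{-1/2}\le2,\qquad \mathbb E_{\mathsf U}(\mathsf P/\mathsf U)^4=(1+6\gamma^2+\gamma^4)^\nu\le\sqrt K .$$
The Cauchy–Schwarz inequality gives $\mathbb E_{\mathsf Q}(\mathsf P/\mathsf Q)^2\le2\sqrt2\,K^{1/4}\le K$. A second application, together with (17), gives
$$\mathbb E_{\mathsf Q}(w^{t_*})^2\ge(\mathbb E_{\mathsf P}\,w^{t_*})^2/K\ge K^5 .$$
Since $f'(w)=jw/K-1$, we obtain $\mathbb E_{\mathsf Q}|\nabla^{t_*}|^2\ge K^3/2-1$. Averaging over the schedule shows that some fixed sign vector has $\|\nabla\|_T^2\ge K^3/4-1/2\ge K\Delta$. This implies (13). ∎

The two standard policies are polynomially far from this limit, as an elementary calculation shows.

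**Proposition 1.** *Let $N\le K/2$, with $K/N$ an integer. Suppose that uniform sampling or round robin, with a fixed $\eta$, guarantees $\|\nabla\|_T^2\le\Gamma L\Delta$ for all $T$ under Assumption 1. Then $\Gamma\gtrsim K/N$.*

*Proof.* Take $L=1$ and identical clients, and let $p=N/K$.

For uniform sampling, let $f=w^2/2$, $w^0=1$ and $\Delta=1/2$. Put $b=1-p$ and $\alpha=\eta p$. The means $\mathbb Ew^t$ follow the heavy-ball recursion, with generating function $(1-bz)/(1-(1+b-\alpha)z+bz^2)$. Their squares are not summable if $\alpha\ge2+2b$. Otherwise, Parseval's identity gives
$$\sum_{t\ge0}(\mathbb Ew^t)^2=\frac{(1+b)p^2+2b\alpha}{p\alpha(2+2b-\alpha)}\ge\frac b{2p}=\Big(\frac KN-1\Big)\Delta .$$

For round robin, let $M=K/N$ and $a=2M\sin^2(\pi/2M)\le5/M$. If $\eta\ge a$, take $f=aw^2/(2\eta)$ and $w^0=1$. The iterates have generating function $1/(1-z+\frac aM(z+\dots+z^M))$. It has a pole at $e^{i\pi/M}$, so their squares are not summable. If $\eta<a$, the ramp $h_{1,\eta T}$ with $T\to\infty$ gives $\Gamma\ge1/\eta\ge M/5$. ∎

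Three conclusions follow. (*i*) For $N\ge\max\{2,\sqrt K\}$, the best achievable staleness factor has order exactly $(K/N)^{2/3}$. (*ii*) Mean staleness is the wrong design criterion. Round robin minimizes it, and for $N\ll K$ callback scheduling has about four times as much, yet callback scheduling has the polynomially better guarantee. (*iii*) Any further polynomial gain requires changing the algorithm or selecting clients according to their data.

### 3.4. Acceleration for Convex Losses

Convexity permits much larger steps, and a delay of one round is then enough. For $m=1$, define
$$\hat f_t(w)=\frac1n\sum_{k\in R_t}\big(f_k(w)-\langle y_k^t-G^t,w\rangle\big).$$
The table $y^t$ is $\mathcal F_t$-measurable, so $\hat f_t$ is conditionally unbiased for $f$. Its gradient is the SAGA estimator [21]. Since $g_k^t=y_k^t$ for $k\notin R_t$, Algorithm 1 is exactly
$$w^{t+1}=w^t-\eta\beta G^t-\alpha\nabla\hat f_t(w^t),\qquad G^{t+1}=\beta G^t+q\nabla\hat f_t(w^{t+1}),\tag{18}$$
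where $\alpha=\eta q$. If $\hat f_t$ is replaced by $f$, eliminating $G$ leaves
$$w^{t+1}=w^t+\beta(w^t-w^{t-1})-\alpha\big[(1+\beta)\nabla^t-\beta\nabla^{t-1}\big].$$
This is Nesterov's method [22]. The proof below combines its usual potential with the table potential of [21]. The additional difficulty is that $w^{t+1}$ depends on $\hat f_t$.

**Theorem 3.** *In addition to Assumption 1, let each $f_k$ be convex and let $f$ be $\mu$-strongly convex, with minimizer $w^*$ and $\kappa=L/\mu$. Use callback scheduling with $m=1$, $n\le K/4$ and $\eta L\le\min\{n/1280,\ K/(4n)\}$. Then, with $\rho=\min\{q/8,\ \eta\mu/4\}$,*
$$\mathbb Ef(w^T)-f(w^*)\lesssim\frac\Delta\rho(1-\rho)^T .$$
*If $N\ge2$ and $K\ge\max\{\kappa,16\}$, the choice $n=\lfloor\min\{N/2,\ K/(4\sqrt\kappa)\}\rfloor$ with the largest allowed $\eta$ gives*
$$1/\rho\lesssim K/N+\sqrt\kappa .$$

*Proof.* Let $F=f-f(w^*)$, $\vartheta=q-\rho$, $B=1+\beta/\vartheta$ and $\gamma=\alpha B$. Then
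$$4\le1/q\le B\le2/q,\qquad \eta\le\gamma\le2\eta,\qquad \alpha L\le1/4 .$$
Define
$$x^t=w^t-\alpha\nabla^t,\qquad z^t=x^t-\frac{\eta\beta}\vartheta G^t,\qquad W_t=\frac1K\sum_k\|y_k^t-\nabla f_k(w^*)\|^2,$$
$$\Psi_t=\frac{\|z^t-w^*\|^2}{2\gamma}+\Big(B-\frac12\Big)F(x^t)+\frac{F(w^t)}8+\frac{W_t}{32qL}.$$
We show that $\mathbb E_t\Psi_{t+1}\le(1-\rho)\Psi_t$, where $\mathbb E_t$ conditions on $\mathcal F_t$.

**Step 1: sampling error.** Put $\zeta=\nabla\hat f_t-\nabla f$ and $\bar w=x^t-\eta\beta G^t$. By (18), $w^{t+1}=\bar w-\alpha\zeta(w^t)$ and $\bar w=\mathbb E_tw^{t+1}$. Write
$$s=\mathbb E_t\|\zeta(w^t)\|^2,\qquad \bar s=\mathbb E_t\|\zeta(\bar w)\|^2,\qquad F^+=\mathbb E_tF(w^{t+1}).$$
Convexity and smoothness give
$$F(\bar w)\le F^+\le F(\bar w)+L\alpha^2s/2 .\tag{19}$$
They also give the standard bound $\frac1K\sum_k\|\nabla f_k(w)-\nabla f_k(w^*)\|^2\le2LF(w)$. With Lemma 1, this yields
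$$ns\le4LF(w^t)+2W_t,\qquad n\bar s\le4LF^++2W_t .\tag{20}$$
Comparing each new table entry with $\nabla f_k(\bar w)$ likewise yields
$$\mathbb E_tW_{t+1}\le\beta W_t+4qLF^++2qL^2\alpha^2s .\tag{21}$$

**Step 2: the step of $z^t$.** By (18), $z^{t+1}=z'-\gamma a$, where
$$z'=\bar w+(B-1)(\bar w-x^t)=(1-\rho)z^t+\rho x^t,$$
$$a=\frac{\zeta(w^t)+\nabla f(w^{t+1})+(B-1)\nabla\hat f_t(w^{t+1})}B .$$
Every convex $L$-smooth function $h$ satisfies
$$\langle\nabla h(w^{t+1}),\bar w-u\rangle\ge h(\bar w)-h(u)-\tfrac L2\|w^{t+1}-\bar w\|^2 .$$
Apply this to $h=\hat f_t$ and $h=f$, with an $\mathcal F_t$-measurable point $u$. The right side evaluates $\hat f_t$ only at $\mathcal F_t$-measurable points, where it is unbiased. With (19), we get
$$\mathbb E_t\langle a,\bar w-u\rangle\ge F^+-F(u)-L\alpha^2s .$$
Add the case $u=w^*$ to $B-1$ times the case $u=x^t$:
$$\mathbb E_t\langle a,z'-w^*\rangle\ge BF^+-(B-1)F(x^t)-\gamma s/4 .\tag{22}$$

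The vector $a-\nabla^{t+1}$ is a convex combination of $\zeta(w^t)$ and $\zeta(w^{t+1})$. Since $\zeta$ is $2L$-Lipschitz, $\mathbb E_t\|\zeta(w^{t+1})\|^2\le2\bar s+s/2$. Young's inequality then gives
$$\mathbb E_t\|a\|^2\le\tfrac32\,\mathbb E_t\|\nabla^{t+1}\|^2+3(2\bar s+s).\tag{23}$$

**Step 3: contraction.** The descent inequality, with $B\ge4$ and $\alpha L\le1/4$, gives
$$\big(B-\tfrac12\big)F(x^{t+1})\le\big(B-\tfrac12\big)F(w^{t+1})-\tfrac34\gamma\|\nabla^{t+1}\|^2 .\tag{24}$$
Strong convexity and $\rho\le\gamma\mu/4$ give
$$\frac{\|z'-w^*\|^2}{2\gamma}\le(1-\rho)\frac{\|z^t-w^*\|^2}{2\gamma}+\frac{F(x^t)}4 .\tag{25}$$
Expand $\|z'-\gamma a-w^*\|^2$ and use (21)–(25). The terms in $\|\nabla^{t+1}\|^2$ cancel, leaving
$$\mathbb E_t\Psi_{t+1}\le(1-\rho)\frac{\|z^t-w^*\|^2}{2\gamma}+\Big(B-\frac34\Big)F(x^t)-\frac{F^+}4+\frac{\beta W_t}{32qL}+2\gamma s+3\gamma\bar s .$$
By (20) and $\gamma L/n\le1/640$,
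$$2\gamma s+3\gamma\bar s\le\frac{F(w^t)}{80}+\frac{F^+}4+\frac{W_t}{64L}.$$
Since $\rho B\le1/4$ and $\rho\le q/2\le1/8$, the contraction follows.

It remains to bound the initial potential. Assumption 1 gives $F(x^0)\le\Delta$, $\mathbb E\|G^0\|^2\le2q^2L\Delta$ and $\mathbb EW_0\lesssim L\Delta$. Hence
$$\mathbb E\Psi_0\lesssim\Big(\frac1{\eta\mu}+\eta L+\frac1q\Big)\Delta\lesssim\frac\Delta\rho .$$
The first claim follows from $F(w^T)\le8\Psi_T$. For the largest allowed step, $1/\rho\lesssim K/n+\kappa/n+\kappa n/K$, which gives the second claim. ∎

Both terms in the rate are necessary. Hearing from every client takes $K/N$ rounds. Nesterov's lower bound [22], applied to identical clients, requires order $\sqrt\kappa\log(1/\varepsilon)$ rounds for relative accuracy $\varepsilon$. It covers every method that broadcasts one model per round and moves in the span of the received gradients.

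Theorem 3 also shows that more participation can be slower. With all clients selected, Algorithm 1 is gradient descent and needs order $\kappa\log(1/\varepsilon)$ rounds. With a fraction of order $1/\sqrt\kappa$ selected, each for two consecutive rounds, it needs only $\tilde O(\sqrt\kappa)$ rounds when $K\ge\max\{\kappa,16\}$.

## 4. Conclusion

The scheduler determines what kind of momentum gradient reuse produces. One callback per drawn client gives the optimal non-convex staleness factor, up to at most $\sqrt{\log K}$, and gives Nesterov's rate on strongly convex problems with $\kappa\le K$. The server's update and the clients' computation stay unchanged. We have not closed the $\sqrt{\log K}$ gap for $N<\sqrt K$, and the converse does not cover varying step sizes or selection rules that inspect the gradients. The best policy for $\kappa>K$, and under strong gradient noise, also remains open.
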